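# A Short Proof of the Convergence of Sampled Fictitious Play for Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled Fictitious Play (SFP) solves a model-free, finite-horizon stochastic dynamic program by treating its states as players with a common objective. Epelman, Ghate and Smith showed that, almost surely, the players eventually remember only optimal actions. Their proof, like later proofs for related Monte Carlo methods, first shows that the value estimates converge. We give a shorter proof that bypasses these estimates. One elementary inequality shows both that every player keeps playing and that an optimal action pulls ahead of each inferior one in total simulated reward. No law of large numbers, second Borel–Cantelli lemma, martingale convergence theorem or conditioning on a random time is needed. The proof allows multiple optimal policies and also yields a tail bound on the time to convergence.

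## 1 Introduction

In this paper, we give a new proof of the main theorem of Epelman, Ghate and Smith [3, Theorem 4.1]. In their asynchronous SFP algorithm, each iteration selects a few states, called players. A selected player simulates one path for each of its actions, finds the action with the best average reward so far, and records it in a history of bounded length. These histories supply the actions on future paths. The theorem asserts that, almost surely, all histories eventually consist of optimal actions.

SFP is a form of Monte Carlo optimistic policy iteration, whose synchronous version was analyzed by Tsitsiklis [8]. For problems in which no state can recur, the established approach is backward induction [3, 5, 9]. The simplest such argument known to us is that of Wang, Yuan, Shao and Ross [9, Theorem 1] for Monte Carlo Exploring Starts, where infinitely many visits are assumed. To obtain the SFP theorem by that route, or by the route of [3], one must (i) prove separately that every player is selected infinitely often, (ii) identify the joint distribution of the simulated rewards after the random time at which later players stop making mistakes, (iii) adapt the strong law of large numbers to this random starting time, and (iv) convert convergence of the estimates into optimality of the actions. Step (ii) is delicate, because that time depends on the future of the algorithm and is not in general a stopping time.

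Our proof rests on two observations. First, all actions of a player are simulated equally often, so a best response maximizes a *total*. It is therefore enough to show that the lead of an optimal action over an inferior one tends to infinity. Second, this property is unaffected by changing finitely many increments of the lead. In the analysis, we simply award the optimal action one point whenever it is tested before the later players have optimal histories. The modified lead has positive drift from the very first iteration, and a single expectation bound shows that it diverges. The remaining induction is deterministic.

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the proof, followed by three corollaries. Section 5 compares the argument with earlier ones and identifies the ideas it borrows.

## 2 Problem Formulation

The problem has $T$ periods and disjoint finite state sets $S_1=\{s_1\},S_2,\ldots,S_{T+1}$. States in $S_{T+1}$ are terminal, and we write $S=S_1\cup\cdots\cup S_T$. Each $s\in S_t$, $t\le T$, has a finite nonempty action set $X(s)$. Action $x\in X(s)$ earns $r(s,x)$ and leads to $s'\in S_{t+1}$ with probability $P(s'\mid s,x)$. The algorithm sees these data only through a simulator. As in [3], the state sets contain only states that can be reached from $s_1$ with positive probability under some choice of actions.

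The aim is to maximize the expected total reward from $s_1$. Set $V^*=0$ on $S_{T+1}$, and define recursively

$$
Q(s,x)=r(s,x)+\sum_{s'}P(s'\mid s,x)V^*(s'),\qquad V^*(s)=\max_{x\in X(s)}Q(s,x). \tag{1}
$$

An action is *optimal* at $s$ if it attains this maximum, and *inferior* otherwise. Unrolling (1) shows that taking $x$ at $s$ earns at most $Q(s,x)$ in expectation, with equality if all subsequent actions are optimal, however they are randomized [7, Chapter 4].

Fix a policy $\pi_*$ that takes an optimal action in every state. It is an optimal policy, as is every policy of this kind. Hence, under the assumption of [3] that the optimal policy is unique, $\pi_*(s)$ is the only optimal action at $s$. We will not need that assumption.

Multiplying all rewards by a positive constant changes neither the optimal actions nor the decisions of the algorithm. We therefore assume $|r(s,x)|\le 1/(2T)$, so that all path rewards and all $Q(s,x)$ lie in $[-1/2,1/2]$.

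## 3 Algorithm Description

The algorithm of [3] has a memory length $L\ge1$ and exploration probabilities $\alpha_k\in[0,1]$. Each player $s\in S$ has a history $H_k(s)$ at the end of iteration $k$, with $H_0(s)$ empty. Every draw below uses fresh randomness. Iteration $k=1,2,\ldots$ has three steps.

1. **Choose players.** Simulate a path from $s_1$ to a terminal state. At each state $s$ on it, draw the action uniformly from $X(s)$ with probability $\alpha_k$, and otherwise uniformly from $H_{k-1}(s)$. If the history is empty, always draw from $X(s)$. The nonterminal states of this path are *in play*. Let $I_k(s)$ be the indicator that $s$ is in play, and let $N_k(s)=\sum_{i\le k}I_i(s)$.

2. **Best response.** For each $s$ in play and each $x\in X(s)$, simulate a path that starts by taking $x$ at $s$. At each later state $s'$, draw the action uniformly from $H_{k-1}(s')$, or from $X(s')$ if that history is empty. Let $G_k(s,x)$ be the total reward of this path, including $r(s,x)$. For players not in play, put $G_k(s,x)=0$. Each player in play selects as its *best response* the lowest-indexed maximizer of
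$$
Q_k(s,x)=\frac{1}{N_k(s)}\sum_{i\le k}G_i(s,x).
$$

3. **History update.** Let $H_k(s)$ list the last $L$ best responses of $s$, or all of them if there have been fewer than $L$.

The estimate $Q_k$ is written $r_t+W^k$ in [3]. Its denominator does not depend on $x$. Consequently, $x$ cannot be the best response of $s$ in iteration $k$ if the *lead*

$$
\Lambda_k(s,x)=\sum_{i\le k}\bigl(G_i(s,\pi_*(s))-G_i(s,x)\bigr)
$$

is positive.

## 4 Convergence Results

Call player $s$ *settled at $k$* if $H_k(s)$ has $L$ entries and all of them are optimal. The following is Theorem 4.1 of [3], under the exploration condition used there, and with multiple optimal policies permitted.

**Theorem 4.1.** *Suppose $\alpha_k\ge k^{-1/T}$ for all $k$. With probability one, there is an iteration $K$ such that every player is settled at every $k\ge K$. In particular, if the optimal policy is unique, then all $L$ entries of $H_k(s)$ equal $\pi_*(s)$ for all $s\in S$ and $k\ge K$.*

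We first show that any bounded score that gains on average whenever a given player is in play must accumulate to infinity. The theorem then follows from a suitable choice of scores.

Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ iterations, and let $p_k(s)=E[I_k(s)\mid\mathcal F_{k-1}]$. Let $A=\max_s|X(s)|$, and let $q$ be the smallest positive transition probability. Some route of at most $T-1$ steps leads from $s_1$ to $s$. Whatever the histories are, the path that chooses the players follows each successive step of this route with probability at least $q\alpha_k/A$. Thus, with $c=(q/A)^{T-1}$, the hypothesis of the theorem gives

$$
p_k(s)\ge (q\alpha_k/A)^{T-1}\ge c\,k^{1/T-1}. \tag{2}
$$

**Lemma 4.2.** *Fix a player $s$ and $\delta\in(0,1]$. Suppose (2) holds, and let $\xi_k$ be $\mathcal F_k$-measurable scores such that, for all $k$,*

$$
|\xi_k|\le I_k(s),\qquad E[\xi_k\mid\mathcal F_{k-1}]\ge\delta\,p_k(s).
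$$

*Then $D_k=\xi_1+\cdots+\xi_k$ tends to $+\infty$ with probability one.*

*Proof.* Put $\theta=\delta/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $\xi_k^2\le I_k(s)$,

$$
E[e^{-\theta\xi_k}\mid\mathcal F_{k-1}]\le 1-\theta\delta\,p_k(s)+\theta^2p_k(s)=1-\theta^2p_k(s). \tag{3}
$$

By (2), this is at most $\exp(-c\theta^2k^{1/T-1})$. Conditioning successively gives

$$
E[e^{-\theta D_k}]\le\exp\Bigl(-c\theta^2\sum_{i=1}^k i^{1/T-1}\Bigr)\le\exp\bigl(-c\theta^2k^{1/T}\bigr). \tag{4}
$$

The right side is summable in $k$. So the series $\sum_k e^{-\theta D_k}$ has finite expectation, and its terms tend to zero with probability one. $\square$

*Proof of Theorem 4.1.* Choose $\delta\in(0,1]$ such that $V^*(s)-Q(s,x)\ge\delta$ whenever $x$ is inferior at $s$. For each such pair $(s,x)$, define

$$
\xi_k=\begin{cases}
G_k(s,\pi_*(s))-G_k(s,x) & \text{if all players in periods after that of } s \text{ are settled at } k-1,\\
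I_k(s) & \text{otherwise.}
\end{cases} \tag{5}
$$

Then $|\xi_k|\le I_k(s)$, and $\mathcal F_{k-1}$ determines which case applies. In the first case, paths from $s$ use only optimal actions after their first step, so $E[\xi_k\mid\mathcal F_{k-1}]=p_k(s)(V^*(s)-Q(s,x))$. In the second case this expectation is $p_k(s)$. Lemma 4.2 therefore applies to (5). It also applies to the scores $I_k(s)$, whose sums are $N_k(s)$. With probability one, all of these finitely many sums tend to infinity. Fix a realization on which they do.

Suppose that all players in periods after $t$ are settled from some iteration on, which is vacuous for $t=T$. Let $s\in S_t$, and let $x$ be inferior at $s$. The second case of (5) occurs only finitely often, so $\Lambda_k(s,x)\to\infty$. Hence $x$ is a best response only finitely often. Since $X(s)$ is finite and $N_k(s)\to\infty$, the last $L$ best responses of $s$ are all optimal from some iteration on. This holds for each of the finitely many $s\in S_t$, and taking $t=T,T-1,\ldots,1$ completes the proof. $\square$

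The theorem is now proved. The three corollaries below are further uses of the same inequality. The first recovers value convergence, including Corollary 4.6 of [3].

**Corollary 4.3.** *Under the hypothesis of Theorem 4.1, $Q_k(s,x)\to Q(s,x)$ for all $s\in S$ and $x\in X(s)$ with probability one.*

*Proof.* Fix $(s,x)$, a rational $\epsilon\in(0,1)$ and a sign. In the first case of (5), use instead the score

$$
\tfrac12 I_k(s)\bigl[\epsilon\pm(G_k(s,x)-Q(s,x))\bigr].
$$

Lemma 4.2 applies with $\delta=\epsilon/2$, and by the theorem the second case occurs only finitely often. Thus, almost surely, $N_k(s)[\epsilon\pm(Q_k(s,x)-Q(s,x))]\to\infty$ for both signs. It follows that $|Q_k(s,x)-Q(s,x)|<\epsilon$ for all large $k$. $\square$

It is remarked in [3] that convergence does not depend on how the players are chosen, as long as none is neglected. Our argument covers this too, and with it the synchronous algorithm.

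**Corollary 4.4.** *Replace Step 1 by any rule that chooses the players from past observations and fresh randomness. If every player is almost surely in play infinitely often, then the conclusions of Theorem 4.1 and Corollary 4.3 hold.*

*Proof.* It suffices to prove Lemma 4.2 without (2). Put $Z_k=e^{-\theta D_k}$, with $Z_0=1$. Inequality (3) gives

$$
\theta^2E[Z_{k-1}I_k(s)]\le E[Z_{k-1}]-E[Z_k].
$$

Summing over $k$ shows that $\sum_kZ_{k-1}I_k(s)$ has expectation at most $\theta^{-2}$. Hence, almost surely, $Z_{k-1}\to0$ along the infinitely many iterations $k$ in which $s$ is in play. Since $Z$ changes only in those iterations, $Z_k\to0$. $\square$

Finally, (4) controls how long convergence takes.

**Corollary 4.5.** *Under the hypothesis of Theorem 4.1, let $K$ be the first iteration from which all players remain settled. There are constants $C,\gamma>0$, depending only on the problem and $L$, such that*

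$$
P[K>k]\le C\exp\bigl(-\gamma k^{1/T^T}\bigr)\qquad\text{for all }k.
$$

*In particular, all moments of $K$ are finite.*

*Proof.* Take $\delta$ as in the proof of the theorem, $\theta=\delta/2$ and $a=c\theta/2$. Let $U\ge0$ be the supremum of $ak^{1/T}-D_k$ over $k\ge0$ and over the finitely many sums $D$ used in that proof. Bounding a supremum by a sum and applying (4) gives $E[e^{\theta U}]<\infty$.

Let $K_t$ be the first iteration from which all players in periods $t,\ldots,T$ remain settled, with $K_{T+1}=0$. For $s\in S_t$, the second case of (5) occurs at most $K_{t+1}$ times, and each occurrence alters an increment by at most $2$. Hence $N_k(s)$, and the lead over each inferior action at $s$, are at least

$$
ak^{1/T}-U-2K_{t+1}.
$$

When this quantity is at least $L$, player $s$ is settled at $k$. Indeed, it has been in play at least $L$ times, and a lead moves by at most $1$ per play, so these leads were all positive at each of its last $L$ best responses. Therefore

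$$
K_t\le1+\bigl((L+U+2K_{t+1})/a\bigr)^T.
$$

Iterating gives $K=K_1\le C'(1+U)^{T^T}$ for a constant $C'$. Markov's inequality applied to $e^{\theta U}$ finishes the proof. $\square$

## 5 Discussion and Conclusions

We have derived the convergence of asynchronous SFP from one expectation bound and a deterministic induction. Of the four steps listed in the introduction, the first is the special case $\xi_k=I_k(s)$ of Lemma 4.2. This works because reaching a player takes at most $T-1$ exploratory moves. The analysis in [3] allows for $T$ moves and obtains a selection probability of order $1/k$, whereas the extra factor $k^{1/T}$ in (2) makes (4) summable. The second and third steps disappear, because (5) asks only whether the later players are settled *now*, and this is known when the iteration begins. The fourth reduces to the sign of a lead.

The proof uses only the boundedness of path rewards and their conditional means. It never requires them to be identically distributed, which is why later players may alternate forever among optimal actions. For the same reason, it applies to bounded random rewards and to nonzero terminal values after the corresponding changes to (1) and to the scaling.

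Several ingredients come from earlier work. The backward order of the induction is that of [3] and [9], and the authors of [3] already point to the benefit of updating every action of a selected state. Inequality (3) is the classical exponential moment method, in the conditional form familiar from the drift analysis of Hajek [4]. Modifying a process at the times when a hypothesis fails is a standard localization device. Its nearest use in this literature is by Lubars, Winnicki, Livesay and Srikant [5], who relate it to the errata to [8]. They introduce an auxiliary recursion for each possible value of the settling time and apply a stochastic approximation theorem to each. Our contribution is the single score (5), which allows exploration and sampling error to be handled together before the induction starts.

Results for problems with recurring states use heavier tools. Delattre and Fournier [2] combine a contraction estimate with a Robbins–Monro lemma for discount factors below $1/2$. Oliviers and Vinnicombe [6] treat updates that are uniform over the actions of each state, using mean-field dynamics and a lock-in argument. They assume starting probabilities bounded away from zero, which SFP need not satisfy. Chen [1] discusses further recent results, including one for sample averages with adaptive starting states, and shows that nonuniform updates can prevent convergence. Our argument depends on the finite horizon and makes no claim in those settings.

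We have not tried to optimize the exponent $1/T^T$ in Corollary 4.5. It arises because each period may have to outweigh all the misleading rewards collected before the later periods settled. Whether this compounding is unavoidable is a natural question for further work.
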